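# Communicative Games Can Be Rigged One Match at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a simpler proof of the theorem of Czarnecki et al. that an $n$-bit communicative game contains every antisymmetric win-draw-loss table of size $\lfloor 2^n\rfloor$. We start from the communicating strategies that the hypothesis supplies, and edit the ending of each match separately. The first player is made to win exactly when the target entry is non-negative. The proof needs no binary code, no ordering of actions and no separate case for draws. It also removes an extra assumption of the original proof, that a drawn ending remains available.

## 1 Introduction

Strategies in a competitive game can seldom be ranked on a line, and the resulting cycles are an obstacle to training agents by self-play [2]. Czarnecki et al. [1] proposed that in games people enjoy, cycles are most plentiful at intermediate strength, giving the strategy space the shape of a spinning top. Sanjaya et al. [3] later found this shape in records of human chess. The main mathematical support for the picture is Theorem 1 of [1]: if the players can exchange $n$ bits while the result is still open, then every round-robin table on $\lfloor 2^n\rfloor$ contestants occurs among the pure strategies.

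How much does it take to prove this? The only earlier proof we know is the one in [1], which is itself a single paragraph. Its strategies exchange binary identifiers, look up the required result, and steer towards a win, a draw or a loss, using a lexicographic order to agree on the route. It assumes that all three results can still be reached, although the definition of a communicative game promises only a win and a loss.

We keep the central idea of [1], that moves can identify a strategy to its opponent. An older form of this idea is Robson's secret handshake [4]. We replace the rest of the construction with independent edits and one identity. Building a table pair by pair, with opposite results cancelling, is in the spirit of McGarvey's construction of majority relations [5]. No result from these works is used in our proofs.

The paper contributes: i) a proof with fewer ingredients, covering non-integer $n$, hidden moves and simultaneous moves; ii) the removal of the assumption on draws when each pair plays once in each seat, as in the treatment of turn-based games in [1]; iii) an extension to two other scoring conventions, with an example showing that the assumption cannot be dropped for them. All proofs are in the Supplementary Materials.

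## 2 Rigging a round robin

Picture a tournament in which every contestant recognises its opponent before the match is decided. From then on, the two contestants are in situations that neither meets in any other match. An organiser can therefore script this ending without disturbing the rest of the tournament.

One rule suffices for all the scripts: *the first player wins, unless the table says it is the loser of the pair.* A contestant who should beat another then wins in both seats. Two contestants who should draw win one match each.

## 3 Preliminaries

We consider finite two-player zero-sum game trees without chance moves. At each non-terminal node, one or both players act. A *play* is a path from the root to a leaf.

A player's *view* at a node lists its seat (1 or 2), followed by everything it has done and observed so far. In a fully observed game, this is just the seat and the move history. A *pure strategy* assigns a legal action to each view at which a player must act, in either seat. Along a play, a view changes only by being extended, and it is extended whenever its owner acts. In particular, nobody acts twice with the same view, so any ending of a play can be prescribed without changing its beginning.

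As in [1], we pass to the win-draw-loss version of the game, replacing player 1's score at each leaf by its sign. "Win" and "loss" at a leaf refer to player 1. The *match* $(\pi,\pi')$ is the play produced by $\pi$ in seat 1 and $\pi'$ in seat 2, and $g(\pi,\pi')\in\{-1,0,1\}$ is its result. Again following [1], we symmetrise by playing once in each seat:

$$
\mathbf f^\dagger(\pi,\pi')=\operatorname{sign}\bigl(g(\pi,\pi')-g(\pi',\pi)\bigr).
$$

Section 5 treats other conventions. We write $[E]$ for $1$ if $E$ holds and $0$ otherwise.

## 4 Communicative games contain every table

In [1], a game is called $n$-bit communicative if each player can transmit $n$ bits to the other while a win and a loss both remain attainable. A choice among $m$ messages counts as $\log_2 m$ bits. That definition is given in words, and we write it in symbols.

**Definition 1.** Let $n\ge 0$ be real and $m=\lfloor 2^n\rfloor$. A game is *at least $n$-bit communicative* if there are strategies $\sigma_1,\dots,\sigma_m$, one for each message, and a node $v_{ij}$ on each match $(\sigma_i,\sigma_j)$, such that:

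* **(a) The result is open.** Both a win and a loss can be reached from each $v_{ij}$.
* **(b) The messages have arrived.** For each $i$, no view begins with two of player 1's views at $v_{i1},\dots,v_{im}$. For each $j$, the same holds for player 2's views at $v_{1j},\dots,v_{mj}$.

Condition (b) asks only that the receiver can tell the messages apart. If it failed, one of the listed views would equal another or be a prefix of it. A player holding that view would not yet know which message was being sent.

For example, let each player publicly name a number in $\{1,\dots,m\}$, after which player 1 chooses the winner. This game is $\log_2 m$-bit communicative, with $v_{ij}$ the node at which $i$ and $j$ have been named.

**Theorem 1** (Czarnecki et al. [1])**.** *Let a game be at least $n$-bit communicative, and let $m=\lfloor 2^n\rfloor$. For each antisymmetric $\mathbf P\in\{-1,0,1\}^{m\times m}$, there are distinct pure strategies $\pi_1,\dots,\pi_m$ with $\mathbf f^\dagger(\pi_i,\pi_j)=\mathbf P_{ij}$ for all $i,j$.*

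For $m\ge3$, a table in which each contestant beats its predecessor modulo $m$ gives a cycle of length $m$. This is the consequence that [1] uses for the wide middle of the spinning top.

The proof in Supplementary Materials A removes three devices from the original.

| Device in [1] | Why it is not needed |
|---|---|
| Binary identifiers and a count of the codewords | We edit the $m$ strategies given by the hypothesis, whether or not $n$ is an integer. |
| An order on actions and a lexicographically first continuation | An arbitrary path is written into both strategies, so they have nothing to agree on. |
| Three kinds of ending, with a draw assumed reachable | The identity $x=[x\ge0]-[-x\ge0]$ on $\{-1,0,1\}$ gives all three values from wins and losses. |

The last change also closes a gap. The Parity Game of Skill, to which [1] applies the theorem, has no drawn leaves, and neither does Hex. In such games the original argument does not produce the zero entries of $\mathbf P$, whereas ours applies unchanged.

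## 5 Other scoring conventions

The setting of [1] admits two further ways of scoring a pair of strategies.

* **Aggregate scoring.** A strategy's real-valued scores in its two matches are added before the sign is taken. For games scored in $\{-1,0,1\}$, this is the convention of Section 3.
* **Single-match scoring.** The rules are symmetric, views do not record the seat, and $\mathbf f^\dagger=g$. Here $(\sigma_i,\sigma_j)$ and $(\sigma_j,\sigma_i)$ are one match, and $v_{ij}$ and $v_{ji}$ are one node seen from its two sides.

The same edits work for both.

**Proposition 1.** *Under either convention, Theorem 1 holds provided that a draw can be reached from $v_{ij}$ whenever $i\ne j$ and $\mathbf P_{ij}=0$.*

This covers every table under the assumption made in the proof in [1]. It covers every table without off-diagonal zeros under Definition 1 alone. No proof can simply omit the proviso.

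**Proposition 2.** *Under either convention, there is a $2$-bit communicative game in which some antisymmetric $\mathbf P\in\{-1,0,1\}^{4\times4}$ is not realised by pure strategies.*

## 6 Conclusions

Communicative games contain every table because their matches have endings that can be edited independently. When each pair plays in both seats and only the results count, wins and losses generate all three payoffs. Under the other two conventions the same argument recovers everything the original proof establishes, and its assumption on draws cannot be discarded.

## References

[1] W. M. Czarnecki, G. Gidel, B. Tracey, K. Tuyls, S. Omidshafiei, D. Balduzzi and M. Jaderberg. Real world games look like spinning tops. *NeurIPS*, 2020. arXiv:2004.09468.

[2] D. Balduzzi, M. Garnelo, Y. Bachrach, W. M. Czarnecki, J. Pérolat, M. Jaderberg and T. Graepel. Open-ended learning in symmetric zero-sum games. *ICML*, 2019.

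[3] R. Sanjaya, J. Wang and Y. Yang. Measuring the non-transitivity in chess. arXiv:2110.11737, 2021.

[4] A. J. Robson. Efficiency in evolutionary games: Darwin, Nash and the secret handshake. *Journal of Theoretical Biology*, 144:379–396, 1990.

[5] D. C. McGarvey. A theorem on the construction of voting paradoxes. *Econometrica*, 21:608–610, 1953.

## Supplementary Materials

### A Proof of Theorem 1

Start with $\pi_i=\sigma_i$. By (a), pick a path from each $v_{ij}$ to a win if $\mathbf P_{ij}\ge0$ and to a loss otherwise, and overwrite $\pi_i$ (seat 1) and $\pi_j$ (seat 2) to follow it. Each view of $\pi_i$ overwritten here begins with its view at $v_{ij}$, so by (b) it occurs on no play through $v_{ik}$ with $k\neq j$; likewise for $\pi_j$. Thus no edit affects another match, and

$$
\mathbf f^\dagger(\pi_i,\pi_j)=[\mathbf P_{ij}\ge0]-[\mathbf P_{ji}\ge0]=\mathbf P_{ij}.
$$

The $\pi_j$ are distinct because $\pi_1$ still tells them apart at the nodes $v_{1j}$. ∎

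### B Proofs for Section 5

**Proof of Proposition 1.** Make the edits above only for $i\ne j$, now choosing a path from $v_{ij}$ to a leaf of sign $\mathbf P_{ij}$. Such a leaf exists by (a) and the proviso.

Under aggregate scoring, player 1's scores in the matches $(\pi_i,\pi_j)$ and $(\pi_j,\pi_i)$ have signs $\mathbf P_{ij}$ and $-\mathbf P_{ij}$. Their difference therefore has sign $\mathbf P_{ij}$.

Under single-match scoring, edit once for each $i<j$. The view of $\pi_j$ at $v_{ij}$ in seat 2 is its view at $v_{ji}$ in seat 1. Hence (b) separates all $m$ matches of each strategy, and the edits are again independent. This gives the entries with $i<j$, and antisymmetry gives those with $i>j$.

In both cases the diagonal vanishes by antisymmetry, and the strategies are distinct as before. ∎

**Proof of Proposition 2.** Let both players simultaneously announce a number in $\{1,2,3,4\}$. Having seen the announcements, they simultaneously add either $0$ or $4$ to their own number, and the higher total wins. Either player can still win after the announcements, so the game is $2$-bit communicative.

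Under single-match scoring, declare equal totals a draw. Two strategies then draw exactly when they make the same two moves in their match.

Under aggregate scoring, award equal totals to player 1, and give the $64$ leaves distinct non-zero scores in $[-1,1]$ with the appropriate signs. Two strategies then draw exactly when their two matches are the same play.

In either case, two strategies that draw both follow one common play in both seats, so they have the same self-play. Conversely, two strategies with the same self-play reproduce it against each other, and so they draw. Drawing is therefore an equivalence relation, and no table with $\mathbf P_{12}=\mathbf P_{23}=0$ and $\mathbf P_{13}=1$ is realised. ∎
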